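\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\epsilon}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{^{\downarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\begin{document}
\title{Optimal Mechanisms in Approximate Differential Privacy:\\ Truncated and Toothed Staircases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geng and Viswanath proved that staircase noise is optimal for releasing one real-valued query under $\e$-differential privacy. We extend their theorem to $(\e,\delta)$-differential privacy in two ways. First, for every $\e>0$, every $\delta\le 1/4$ and every symmetric increasing cost, we determine the optimal cost up to a factor $1-2\delta$ in the cost and a factor $1-2\delta$ in the scale of the noise. In particular, a truncated staircase minimizes the $m$-th absolute moment of the error to within a factor $(1-2\delta)^{m+1}$, uniformly in $\e$. Second, we solve the problem exactly on a set of values of $\delta$ of positive logarithmic density at zero. This holds for every $\e<\ln 4$ and every symmetric convex cost that has a unique minimum and a finite pure optimum, and for every $\e\le 2.3$ when the cost is the noise power. The optimal density is a truncated staircase with a raised tooth on each step, and it beats all symmetric unimodal noise by an amount of order $\delta$. Our optimality results allow the competing noise to depend on the query output.
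\end{abstract}

\section{Introduction}

A private answer to a numerical query has to be noisy, and one would like to know how little noise suffices. For pure differential privacy, Geng and Viswanath \cite{GV} showed that the best noise has a staircase-shaped density whenever the cost is symmetric, increasing and of moderate growth.

Much less is known for $(\e,\delta)$-differential privacy. The truncated Laplacian mechanism is asymptotically optimal in high privacy limits \cite{GDGK20}. For fixed parameters the optimum can be approximated by large linear programs, whose solutions are not monotone and have been regarded as unlikely to admit a simple description \cite{SLW}. This paper gives a bound of relative accuracy $O(\delta)$ at every $\e$, and an exact description of an optimal mechanism on an infinite family of intervals of $\delta$.

\subsection{Background on Differential Privacy}

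\begin{definition}[\cite{DMNS,DKMMN}]
A mechanism $\mathcal K$ is $(\e,\delta)$-differentially private if
$\Pr[\mathcal K(D_1)\in E]\le e^{\e}\Pr[\mathcal K(D_2)\in E]+\delta$
for all neighboring datasets $D_1,D_2$ and all measurable $E$.
\end{definition}

The sensitivity $\Delta$ of a real-valued query is its largest change between neighboring datasets. We rescale so that $\Delta=1$. Throughout, $\e>0$ and $b\triangleq e^{-\e}$.

\subsection{Problem Formulation}

We keep the model of \cite{GV}. When the query output is $t\in\R$, the mechanism releases $t+X_t$, where the law $\mathcal P_t$ of $X_t$ depends measurably on $t$. Let $V^*(\delta)$ be the value of the problem
\begin{align}
\text{minimize}\quad&\sup_{t\in\R}\E\,\loss(X_t)\label{eq:problem}\\
\text{subject to}\quad&\mathcal P_{t_1}(E)\le e^{\e}\mathcal P_{t_2}(E+t_1-t_2)+\delta\quad\text{for all Borel }E\text{ and }|t_1-t_2|\le1.\nonumber
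\end{align}
Noise with a fixed symmetric density $p$ is feasible exactly when
\begin{equation}\label{eq:H}
H_d(p)\triangleq\int\big(p(y-d)-e^{\e}p(y)\big)_+dy\le\delta\qquad(0\le d\le1).
\end{equation}
The first property below is always assumed. The second is needed only for the exact solution.

\begin{property}\label{p1}
$\loss:\R\to[0,\infty)$ is symmetric and nondecreasing on $[0,\infty)$, with $\loss(0)=0$.
\end{property}
\begin{property}\label{p2}
$\loss$ is convex, $\loss(x)>0$ for $x\ne0$, and $\sum_{k\ge0}b^k\loss(k)<\infty$.
\end{property}

\subsection{An Overview of the Results}

\subsubsection{All costs and all $\e$}
Let $X_{\gamma,\delta}$ be staircase noise with step parameter $\gamma$ from which the outermost fraction $2\delta/(e^\e-1+2\delta)$ of the mass has been removed. Theorem~\ref{thm:all} states that, for $\delta\le1/4$,
\[
(1-2\delta)\min_\gamma\E\,\loss\big((1-2\delta)X_{\gamma,\delta}\big)\le V^*(\delta)\le\min_\gamma\E\,\loss(X_{\gamma,\delta}).
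\]
Theorem~\ref{thm:uni} adds that, under an explicit smallness condition on $\delta$, the right side is the exact optimum over symmetric unimodal noise.

\subsubsection{The exact optimum}
Theorem~\ref{thm:exact} shows that multiplying a truncated staircase by a constant $1+c$ near each integer gives an exact solution of \eqref{eq:problem}, when $\delta$ is small and the truncation point lies in a certain window modulo $1$. The resulting gain is of order $\delta$, so the order of the error in Theorem~\ref{thm:all} is best possible.

\subsubsection{Applications}
For the noise amplitude the parameters solve one linear and one quadratic equation, and the range of validity is explicit. For example, the least worst-case expected error of a $(\ln2,\,5/24)$-private mechanism is exactly $2/3$.

\subsection{Connection to the Literature}

\subsubsection{Relation to work on pure privacy}
Staircase noise is due to Geng and Viswanath \cite{GV} and to Soria-Comas and Domingo-Ferrer \cite{SD}. Its optimality was extended to two dimensions in \cite{GKOV}, and to all dimensions and norms by Kulesza, Suresh and Wang \cite{KSW}. These results all concern $\delta=0$. At $\delta=0$, Theorem~\ref{thm:all} gives the main theorem of \cite{GV} without its growth condition on $\loss$ and without its assumption that $\mathcal P_t$ is periodic and piecewise constant in $t$.

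\subsubsection{Relation to Geng, Ding, Guo and Kumar}
Building on the discrete bounds of \cite{GVapprox}, the paper \cite{GDGK20} bounds the minimum noise amplitude and power from both sides. For the amplitude, the ratio of those bounds tends to $1-2\delta$ as $\e\to0$, which is slightly better than our $(1-2\delta)^2$ in that limit. As $\delta\to0$, however, it tends to $\e/(e^\e-1)$, which is $0.58$ at $\e=1$. Our ratio does not depend on $\e$. The case $\e=0$ is solved within monotone noise in \cite{GDGK19}.

\subsubsection{Relation to canonical noise}
The idea of spending $\delta$ on cutting off the tails is taken from \cite{AS,GDGK20}. Indeed, $X_{1/2,\delta}$ is the Tulap distribution of Awan and Slavkovi\'c \cite{AS}. Awan and Ramasethu \cite{AR} showed that canonical noise of this kind is maximally concentrated at half-integer radii. That result does not determine the optimum for costs such as $|x|$ or $x^2$.

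\subsubsection{Relation to Selvi, Liu and Wiesemann}
The paper \cite{SLW} proves strong duality for the noise design problem, gives convergent numerical bounds, and finds that optimal noise need not be monotone. Multimodal mechanisms are studied further in \cite{LSW}. Our lower bounds use the same weak duality, and our contribution is the construction of the primal and dual solutions. To our knowledge, no exact solution of \eqref{eq:problem} was previously known for noise amplitude or noise power with both $\e>0$ and $0<\delta<1/2$.

\subsection{Organization}
Section~\ref{sec:lower} gives the lower bound principle. Section~\ref{sec:main} states the main theorems, Section~\ref{sec:app} applies them to noise amplitude and power, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{A Lower Bound for Query-Output Dependent Perturbation}\label{sec:lower}

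\begin{definition}
A \emph{test function of weight $N$} is a function
\[
F(y)=\int_{[0,1]}\big[\psi_d(y)-b\,\psi_d(y+d)\big]\,\nu(\mathrm{d}d),
\]
where $\nu$ is a measure of total mass $N<\infty$ and $(d,y)\mapsto\psi_d(y)\in[0,1]$ is Borel.
\end{definition}

A sum of test functions is a test function, and the weights add. The next lemma combines weak duality with the classical Hunt--Stein averaging over translations.

\begin{lemma}\label{lem:dual}
Let $\ell\le\loss$ be bounded and uniformly continuous, and let $F$ be a test function of weight $N$. If $\ell(y)-\lambda=F(y)+F(-y)$ almost everywhere, then $V^*(\delta)\ge\lambda-2bN\delta$ for every $\delta\ge0$.
\end{lemma}

\begin{IEEEproof}
We bound $\sup_t\E\ell(X_t)$ from below. Adding independent uniform noise on $[-\eta,\eta]$ preserves privacy and changes this quantity by $o(1)$ as $\eta\to0$. We may therefore assume that every $X_t$ has a density. Privacy between the outputs $t$ and $t-d$ gives
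$b\,\E\psi_d(X_t+d)\le\E\psi_d(X_{t-d})+b\delta$. Hence
\[
\frac1T\int_0^T\E F(X_t)\,dt\ge-bN\delta-\frac NT .
\]
Comparing $t$ with $t+d$ gives the same bound for $F(-X_t)$. Add the two bounds and let $T\to\infty$.
\end{IEEEproof}

\section{Optimal Noise Probability Distribution}\label{sec:main}

\subsection{The Truncated Staircase}

For $\gamma\in[0,1]$ let $s_\gamma(x)=b^{\lceil|x|-\gamma\rceil}$, and let $Y_\gamma$ have density proportional to $s_\gamma$. This is the staircase noise of \cite{GV}. Its tail $Q_\gamma(t)=\Pr[|Y_\gamma|>t]$ satisfies $Q_\gamma(t+1)=bQ_\gamma(t)$ for $t\ge0$. For $0\le\delta\le1/2$ put
\[
\beta\triangleq\frac{2\delta}{e^\e-1+2\delta}\le b .
\]
The \emph{cutoff} is the number $A\in[1,\infty]$ with $Q_\gamma(A)=\beta$. Let $X_{\gamma,\delta}$ be $Y_\gamma$ conditioned on $|Y_\gamma|\le A$, and put
\[
U(\delta)\triangleq\min_{\gamma\in[0,1]}\E\,\loss(X_{\gamma,\delta}).
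\]

\begin{theorem}\label{thm:all}
If $\loss$ satisfies Property~\ref{p1}, then for all $\e>0$ and $0\le\delta\le1/4$,
\[
(1-2\delta)\min_{\gamma\in[0,1]}\E\,\loss\big((1-2\delta)X_{\gamma,\delta}\big)\le V^*(\delta)\le U(\delta).
\]
In particular, for $\loss(x)=|x|^m$ with $m>0$, we have $(1-2\delta)^{m+1}U(\delta)\le V^*(\delta)\le U(\delta)$.
\end{theorem}

\begin{theorem}\label{thm:uni}
Let $\loss$ be continuous and satisfy Property~\ref{p1}. Suppose that $0<\delta\le1/2$ and $\loss(\lfloor\e^{-1}\ln(1/\beta)\rfloor)\ge e^\e U(0)$. Then $U(\delta)$ is the least cost of $(\e,\delta)$-private noise that is symmetric, unimodal and independent of the query output.
\end{theorem}

\begin{IEEEproof}
We cap the cost at the cutoff and use the unit shift to fold the problem onto $[0,1]$. The remainder is a transport from $(0,\gamma)$ to $(\gamma,1)$, which needs only a small weight on the shorter shifts. See Appendix~\ref{app:all} for both theorems.
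\end{IEEEproof}

\subsection{The Toothed Staircase}

A truncated staircase uses all of $\delta$ at the shift $d=1$, but at most $d\delta$ at a shorter shift. The following density makes use of the difference.

\begin{definition}
Let $0<a<\gamma<1/2$, let $K\ge2$ be an integer, and let $A=K-\tau$ with $|\tau|\le a$. The \emph{toothed staircase} has density proportional to
\begin{equation}\label{eq:tooth}
p(x)=s_\gamma(x)\,\big(1+c\,\one\{\operatorname{dist}(x,\Z)<a\}\big)\,\one\{|x|\le A\},\qquad c=\frac{(1-b)b^K}{b-b^K}.
\end{equation}
\end{definition}

Its parameters are chosen using two functions. Given $A$ and $\lambda\in\R$, put $\ell=\min(\loss,\loss(A))$ and
\begin{equation}\label{eq:RG}
R(x)=\sum_{k\ge0}b^k\big(\ell(x+k)-\lambda\big),\qquad
G(x)=\sum_{k\in\Z}b^{|k|}\big(\ell(x+k)-\lambda\big)=R(x)+bR(1-x).
\end{equation}
We require
\begin{equation}\label{eq:balance}
R(\gamma)=0,\qquad G(a)=0,\qquad\int_0^\gamma R+b\int_\gamma^1R+c\int_0^aG=0 .
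\end{equation}
Write $R_\infty,G_\infty$ for the functions \eqref{eq:RG} with $\ell=\loss$ and $\lambda=U(0)$.

\begin{lemma}\label{lem:pure}
Under Properties~\ref{p1} and~\ref{p2}, $R_\infty$ and $G_\infty$ have unique zeros $\gamma^*$ and $a^*$ in $[0,1]$, and $0<a^*<\gamma^*<1/2$. The number $w^*\triangleq1-a^*-\gamma^*$ satisfies $w^*\le e^{\e/2}a^*$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:pure}. The proof also shows that $\gamma^*$ is the optimal step parameter for $\delta=0$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Let $\loss$ satisfy Properties~\ref{p1} and~\ref{p2}. Suppose that $\e<\ln4$, or more generally that $w^*<2a^*$. Let $J$ be a compact subinterval of $(w^*-a^*,a^*)$. There are $\delta_0,C>0$ such that the following hold whenever $0<\delta<\delta_0$ and the cutoff of $X_{\gamma^*,\delta}$ lies in $K-J$ for an integer $K$.
\begin{enumerate}
\item The equations \eqref{eq:balance} have a solution $(\gamma,a,A,\lambda)$ whose toothed staircase gives probability $\delta$ to $[A-1,A]$, is $(\e,\delta)$-private, and attains the minimum in \eqref{eq:problem}. The minimum is
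\begin{equation}\label{eq:value}
V^*(\delta)=\lambda-\frac{2\delta}{e^\e-1}\big(\loss(A)-\lambda\big).
\end{equation}
\item Every $(\e,\delta)$-private symmetric unimodal noise has cost at least $U(\delta)\ge V^*(\delta)+C\delta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The height $c$ makes \eqref{eq:H} tight for all shifts in $[a+\gamma,1]$ at once. We build a test function on these shifts, using a decreasing rearrangement to choose $\nu$, and show that equality holds in Lemma~\ref{lem:dual}. See Appendix~\ref{app:exact}.
\end{IEEEproof}

The condition on the cutoff says that $\beta e^{K\e}$ lies in a fixed interval. Since $\beta\sim2\delta/(e^\e-1)$, the theorem covers a positive proportion of all small $\delta$ on the logarithmic scale.

\section{Applications}\label{sec:app}

\subsection{Minimum Expected Noise Amplitude}

For $\loss(x)=|x|$ the solution is algebraic, and $\delta$ need not be small.

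\begin{theorem}\label{thm:l1}
Let $\loss(x)=|x|$, $K\ge2$ and $B=b^K$, with $b-B\ge1/4$ and $(1+b)B\le b$. Let $a,w,\tau>0$ satisfy
\[
2a+(1+b)w=1,\qquad(1-B)a^2+B\tau^2=(b-B)w^2,\qquad w-a\le\tau\le a .
\]
Put $\gamma=a+bw$ and $A=K-\tau$, and let $\delta$ be the probability of $[A-1,A]$ under the toothed staircase. Then this noise is an optimal $(\e,\delta)$-private mechanism, and \eqref{eq:value} holds with
$\lambda=(1-b)\sum_{k=0}^{K-1}b^k(k+\gamma)+BA$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:l1}.
\end{IEEEproof}

As an example, take $\e=\ln2$, $K=2$, $a=\tau=1/5$ and $w=2/5$. The density is
\[
\begin{array}{c|cccccc}
|x|&(0,0.2)&(0.2,0.4)&(0.4,0.8)&(0.8,1.2)&(1.2,1.4)&(1.4,1.8)\\\hline
\frac{48}{5}\times\text{density}&6&4&2&3&2&1
\end{array}
\]
Here $\delta=5/24$, $\lambda=1$ and $V^*(\delta)=2/3$. The truncated Laplacian mechanism has cost about $0.707$ at the same privacy level.

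\subsection{Minimum Noise Power}

\begin{corollary}
For $\loss(x)=x^2$, Theorem~\ref{thm:exact} applies to every $0<\e\le2.3$.
\end{corollary}

\begin{IEEEproof}
By \cite{GV}, $y\triangleq\gamma^*+b/(1-b)$ equals $(b(1+b)/2)^{1/3}/(1-b)$. Summing \eqref{eq:RG} gives $(1-b)R_\infty(x)=(x+b/(1-b))^2-y^2$, so $(a^*)^2=y^2-b/(1-b)^2$. With $\omega=\cosh(\e/2)^{-2/3}$, these formulas become
\[
a^*=\frac{\omega}{2\sqrt{1+\omega+\omega^2}},\qquad\gamma^*=\frac12-\frac{\tanh(\e/2)}{2(1+\omega+\omega^2)}.
\]
Both decrease in $\e$. At $\e=2.3$ we have $a^*>0.234$ and $\gamma^*>0.311$. Hence $2a^*-w^*=3a^*+\gamma^*-1>0$ for all $\e\le2.3$.
\end{IEEEproof}

As $\e\to0$, the length of the window $(w^*-a^*,a^*)$ tends to $(\sqrt3-1)/2\approx0.37$.

\section{Conclusion}\label{sec:concl}

Once truncated, the staircase remains optimal under $(\e,\delta)$-differential privacy up to corrections of order $\delta$, for every $\e$ and every symmetric increasing cost. Corrections of that order do occur, and on the intervals of Theorems~\ref{thm:exact} and~\ref{thm:l1} the toothed staircase is exactly optimal. We have not identified the exact optimizer for the remaining values of $\delta$, or for larger $\e$. There, for $\delta\le1/4$, Theorem~\ref{thm:all} bounds what any improvement can gain.

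\appendices

\section{Proof of Theorem~\ref{thm:all} and Theorem~\ref{thm:uni}}\label{app:all}

\subsection{Outline of Proof}
Step 1 checks privacy and Step 2 selects $\gamma$. Step 3 constructs the test function. Step 4 compares two truncation levels and completes Theorem~\ref{thm:all}. Step 5 proves Theorem~\ref{thm:uni}.

\subsection{Step 1}
We have $s_\gamma(y-d)\le e^\e s_\gamma(y)$ almost everywhere. For the density of $X_{\gamma,\delta}$, therefore, only $y>A$ contributes to \eqref{eq:H}. Since $A\ge1$ and the density is nonincreasing on $[0,A]$,
\begin{equation}\label{eq:slack}
H_d=\Pr[X_{\gamma,\delta}>A-d]\le d\,\Pr[X_{\gamma,\delta}>A-1]=d\,\frac{(e^\e-1)\beta}{2(1-\beta)}=d\delta .
\end{equation}
Thus $V^*(\delta)\le U(\delta)$.

For the lower bound of Theorem~\ref{thm:all} we may assume that $\loss$ is bounded and continuous. Indeed, the costs $\loss_j(x)=\min\{j,\;j\int_{|x|-1/j}^{|x|}\loss(s_+)\,ds\}\le\loss$ have these properties, satisfy Property~\ref{p1}, and increase to $\loss$ outside a countable set. Their expectations under any positive multiple of $X_{\gamma,\delta}$ are continuous in $\gamma$ and increase with $j$. By compactness of $[0,1]$, their minima over $\gamma$ converge to the minimum for $\loss$, which is attained.

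\subsection{Step 2}
Fix $\delta'\in[0,1/2]$ and a continuous $\loss$, bounded if $\delta'=0$. For each $\gamma$ let $A$ be the cutoff of $X_{\gamma,\delta'}$, with the convention $\loss(\infty)=\sup\loss$. Put
\[
\ell=\min(\loss,\loss(A)),\qquad\lambda=\E\ell(Y_\gamma),\qquad N=\frac{\loss(A)-\lambda}{1-b},
\]
and define $R$ by \eqref{eq:RG}. On $[0,\infty)$ the function $R$ is continuous, nondecreasing and at most $N$. Moreover,
\begin{equation}\label{eq:rec}
R(x)-bR(x+1)=\ell(x)-\lambda,\qquad\int_0^\gamma R+b\int_\gamma^1R=\int_0^\infty(\ell-\lambda)s_\gamma=0 .
\end{equation}
The second identity forces $R(0)\le0\le R(1)$ for every $\gamma$. Also $R(\gamma)$ depends continuously on $\gamma$. We can therefore fix $\gamma$ with $R(\gamma)=0$. With $\beta'=Q_\gamma(A)$,
\begin{equation}\label{eq:cost}
U(\delta')\le\E\loss(X_{\gamma,\delta'})=\frac{\lambda-\beta'\loss(A)}{1-\beta'}=\lambda-2bN\delta'.
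\end{equation}

\subsection{Step 3}
Let $g=R\,\one_{[1,\infty)}$, so that $0\le g\le N$. Then $F_1(y)=g(y)-bg(y+1)$ is a test function of weight $N$. By \eqref{eq:rec}, almost everywhere
\[
F_1=(\ell-\lambda)\one_{(0,\infty)}-R\,\one_{(0,1)} .
\]
We claim that $R\,\one_{(0,1)}$ is a test function of weight at most $\lambda/b$.

Let $W=-\int_0^\gamma R=b\int_\gamma^1R$. If $W=0$, then $R=0$ on $[0,1]$ and the claim is trivial. Otherwise, put $k(x,y)=|R(x)|R(y)/W$ on $(0,\gamma)\times(\gamma,1)$ and $k=0$ elsewhere. Let $\nu$ have density $n(d)=\sup_yk(y-d,y)$, and let $\psi_d(y)=k(y-d,y)/n(d)$, with $0/0=0$. The resulting test function is
\[
\int k(x,y)\,dx-b\int k(y,z)\,dz=R(y)\one_{(0,1)}(y).
\]
To bound its weight, for $0<s<1$ consider the intervals
\[
I_s=\{x\in(0,\gamma):|R(x)|>s|R(0)|\},\qquad J_s=\{y\in(\gamma,1):R(y)>sR(1)\}.
\]
We have $n\le|R(0)|R(1)/W$. If $n(d)>s|R(0)|R(1)/W$, then $d$ lies in the interval $J_s-I_s$, which has length $|I_s|+|J_s|$. Hence
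\[
\int n\le\frac{|R(0)|R(1)}W\int_0^1(|I_s|+|J_s|)\,ds=\frac{|R(0)|R(1)}W\Big(\frac W{|R(0)|}+\frac W{bR(1)}\Big)=\frac{bR(1)-R(0)}b=\frac\lambda b .
\]
This proves the claim. Lemma~\ref{lem:dual} now gives
\begin{equation}\label{eq:lb}
V^*(\delta)\ge(1-2\delta)\lambda-2bN\delta\qquad\text{for all }\delta\ge0 .
\end{equation}
Given $\delta\le1/4$, choose $\delta'=\delta/(1-2\delta)\le1/2$. Then \eqref{eq:cost} and \eqref{eq:lb} yield $V^*(\delta)\ge(1-2\delta)U(\delta')$.

\subsection{Step 4}
The case $\delta=0$ is now complete. For $\delta>0$ it remains to show that $|X_{\gamma,\delta'}|$ stochastically dominates $(\delta/\delta')|X_{\gamma,\delta}|$ whenever $0<\delta\le\delta'\le1/2$.

The function $C=1-Q_\gamma$ is concave and piecewise linear. For $\xi\in(0,1)$, the $\xi$-quantile $t$ of $|X_{\gamma,\delta}|$ solves $(1+2\delta/(e^\e-1))\,C(t)=\xi$. Away from the breakpoints of $C$,
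\[
\frac{d\ln t}{d\ln\delta}=-\frac{\beta\,C(t)}{t\,C'(t)} .
\]
If $t<1$, then $tC'(t)\ge bC(t)\ge\beta C(t)$, because $C'$ varies by at most the factor $b$ on $(0,1)$. If $t\ge1$, concavity gives $C(t)\le tC(1)=t(1-b)$ and
\[
C'(t)\ge C(t+1)-C(t)=(1-b)Q_\gamma(t)\ge(1-b)\beta .
\]
In both cases the logarithmic derivative is at least $-1$, so $\delta t$ is nondecreasing in $\delta$. This proves Theorem~\ref{thm:all}.

\subsection{Step 5}
Use Step 2 with $\delta'=\delta$. Applying \eqref{eq:lb} at privacy level $(\e,0)$ gives $\lambda\le V^*(0)\le U(0)$. Since $Q_\gamma(k)=b^k$ at integers, $A\ge\lfloor\e^{-1}\ln(1/\beta)\rfloor$. The hypothesis then gives $\loss(A)\ge\lambda/b$, that is, $N\ge\lambda/b$.

Change $g$ on $[1,1+\gamma)$ to
\[
g(y)=R(y)-R(y-1)/b=(\lambda-\ell(y-1))/b .
\]
We still have $0\le g\le N$. Put $F(y)=g(y)-bg(y+1)$. Then $\ell(y)-\lambda=F(y)+F(-y)+\rho(|y|)$ almost everywhere, where
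\[
\rho(y)=R(y)\one_{(\gamma,1)}(y)+b^{-1}R(y-1)\one_{(1,1+\gamma)}(y).
\]
The function $\rho$ has integral zero, is nonnegative before $1$, and is nonpositive after $1$. Its integral against a nonincreasing density is therefore nonnegative.

Let $X$ be private, symmetric and unimodal. Smoothing as in Lemma~\ref{lem:dual} preserves these properties, so we may assume that $X$ has a density. Privacy gives $\E F(\pm X)\ge-bN\delta$. Hence $\E\ell(X)\ge\lambda-2bN\delta\ge U(\delta)$ by \eqref{eq:cost}. This proves Theorem~\ref{thm:uni}.

\section{Proof of Lemma~\ref{lem:pure}}\label{app:pure}

We omit the subscript $\infty$ and the stars. On $[0,1]$ the function $R$ is convex and strictly increasing. So is $G$, since it is $\loss$ plus a symmetric convex function. Because $\lambda=U(0)$,
\[
0=\min_{\gamma'\in[0,1]}\Big(\int_0^{\gamma'}R+b\int_{\gamma'}^1R\Big)=\int_0^1\min(R,bR).
\]
Thus $R$ has a unique zero $\gamma\in(0,1)$, and it is the minimizer.

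Suppose $\gamma\ge1/2$. Then $G(1/2)=(1+b)R(1/2)\le0$, and so $\int_0^{1/2}R+b\int_{1/2}^1R=\int_0^{1/2}G<0$, a contradiction. Hence $\gamma<1/2$ and $G(\gamma)=bR(1-\gamma)>0$. Also
\begin{equation}\label{eq:pure}
\int_0^\gamma G+b\int_\gamma^{1-\gamma}R=\int_0^\gamma R+b\int_\gamma^1R=0,
\end{equation}
so $\int_0^\gamma G<0$ and $G$ has a unique zero $a\in(0,\gamma)$.

Let $\alpha>0$ be the right derivative of $G$ at $a$. Since $a<\gamma<1-a$, convexity gives $\alpha=R'_+(a)-bR'_-(1-a)\le(1-b)R'_+(\gamma)$. Therefore $G(x)\ge\alpha(x-a)$, and $R(x)\ge\alpha(x-\gamma)/(1-b)$ for $x\ge\gamma$. Substituting in \eqref{eq:pure} and using the Cauchy--Schwarz inequality,
\[
a^2\ge(\gamma-a)^2+\frac b{1-b}(1-2\gamma)^2\ge b\,(1-a-\gamma)^2 .
\]
This is the stated bound on $w^*$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Outline of Proof}
Suppose that $K\ge2$, $A=K-\tau$, $\lambda$ and $0<a<\gamma<1/2$ satisfy $R(\gamma)=G(a)=0$. Put
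\[
w=1-a-\gamma,\qquad S=\sum_{k=0}^{K-1}b^k,\qquad N=\frac{\loss(A)-\lambda}{1-b}.
\]
Then $c=b^K/(S-1)$, and hence
\begin{equation}\label{eq:c}
1+c=\frac{bS}{S-1},\qquad cS=b^{K-1}(1+c).
\end{equation}
Define two functions, each zero outside the indicated interval:
\[
u(y)=\begin{cases}R(y)/S,&\gamma<y\le1-\gamma,\\ G(1-y)/(bS),&1-\gamma<y<1-a,\end{cases}
\qquad v(y)=-\frac{G(y)}{2(S-1)},\quad|y|<a .
\]
We have $bS\int u=\int_0^\gamma R+b\int_\gamma^1R-\int_0^aG$ and $(S-1)\int v=-\int_0^aG$. By \eqref{eq:c}, the last equation of \eqref{eq:balance} is equivalent to $\int u=\int v$. Call this common value $\kappa$. We write $u\dn,v\dn$ for the decreasing rearrangements on $[0,\infty)$.

\begin{lemma}\label{lem:cert}
Assume Properties~\ref{p1} and~\ref{p2}, the equations \eqref{eq:balance}, and
\begin{enumerate}
\item[(i)] $w-a\le\tau\le a$ and $1+c\le e^\e$;
\item[(ii)] $G\le0$ on $[0,a]$ and $G>0$ on $(a,\gamma]$;
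\item[(iii)] $\int_0^\sigma v\dn\le\int_0^\sigma u\dn$ for $0\le\sigma\le w$.
\end{enumerate}
Let $\delta$ be the probability of $[A-1,A]$ under the toothed staircase. Then this noise is $(\e,\delta)$-private and has cost $V^*(\delta)=\lambda-2bN\delta$. Moreover, $U(\delta)\ge V^*(\delta)+2b\kappa\delta$.
\end{lemma}

Steps 1--6 prove this lemma. Step 1 checks privacy, Steps 2--5 build the test function, and Step 6 shows that it is tight. Step 7 verifies the hypotheses for small $\delta$.

Note that (i) implies $|\tau|\le a$ and $w\le2a$. Below, $p$ is the unnormalized function \eqref{eq:tooth}, $Z=\int p$, and $\tilde p$ is $p$ without the truncation. The \emph{teeth} are the intervals $(k-a,k+a)$.

\subsection{Step 1}
Let $d=1-r\in[0,1]$. The points $y>A$ contribute $\int_{A-1+r}^Ap$ to $H_d(p)$, and the points $y<-A$ contribute nothing.

Let $|y|\le A$ and $x=y-d$. Since $1+c\le e^\e$, the integrand can be positive only if $s_\gamma(x)=e^\e s_\gamma(y)$, $x$ is in a tooth, and $y$ is not. The first condition excludes $x<-\gamma$. So $x\in(k-a,k+a)$ and $y\in(k+\gamma,k+1-a]$ for some $k\ge0$, and $y\le A$ forces $k\le K-1$. For each $k$ these $y$ have measure at most $\min(r,w)$, and the integrand equals $cb^k$. By \eqref{eq:c}, they contribute at most $b^{K-1}(1+c)\min(r,w)$ in total.

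By (i), $p=b^{K-1}(1+c)$ on $(A-1,A-1+w)$. Therefore $H_d(p)\le\int_{A-1}^Ap=\delta Z$, and the noise is private.

\subsection{Step 2}
On $[|\tau|,1-|\tau|]$ we have
\begin{equation}\label{eq:convex}
R(y)=\sum_{k=0}^{K-1}b^k\loss(y+k)+\text{constant},
\end{equation}
so $R$ and $G$ are convex there. Also $G(\gamma)=bR(1-\gamma)$. With (ii), this shows that $u$ rises strictly and convexly from $0$ to $\mu\triangleq R(1-\gamma)/S$ on $[\gamma,1-\gamma]$, and falls strictly and convexly back to $0$ on $[1-\gamma,1-a]$.

The left endpoint of the interval $\{u>t\}$ is concave in $t$ and the right endpoint is convex. Its length is thus convex and decreasing in $t$, and so is the inverse function $u\dn:[0,w]\to[0,\mu]$. Hence $n\triangleq-(u\dn)'$ is nonnegative and nonincreasing on $(0,w)$. We extend it by zero. Then
\begin{equation}\label{eq:n}
\int_\sigma^\infty n=u\dn(\sigma),\qquad\int_0^w\min(r,\sigma)\,n(r)\,dr=\int_0^\sigma u\dn,\qquad\int_0^wr\,n(r)\,dr=\kappa .
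\end{equation}
Letting $\sigma\to0$ in (iii) shows that $0\le v\le\mu$.

For a Borel function $f(y,z)\in[0,1]$ defined on pairs with $0<z-y<w$, put
\[
I_f(y)=\int_0^wf(y,y+r)\,n(r)\,dr,\qquad O_f(y)=\int_0^wf(y-r,y)\,n(r)\,dr .
\]
Call $f$ a \emph{ramp on $(e,e')$} if $f(y,z)=0$ when $y\le e$ and $f(y,z)=1$ when $z\ge e'$.

Let $f^u(y,z)=1$ if $z\ge1-a$ or $u(y)>u(z)$, and let $f^u(y,z)=0$ otherwise. This is a ramp on $(\gamma,1-a)$. It vanishes when $z\le1-\gamma$ and equals $1$ when $y\ge1-\gamma$. For $y\in(\gamma,1-a)$, the length $\sigma$ of $\{u>u(y)\}$ satisfies $u\dn(\sigma)=u(y)$. So \eqref{eq:n} gives
\[
(I_{f^u},O_{f^u})=(u,0)\ \text{ on }(\gamma,1-\gamma),\qquad(I_{f^u},O_{f^u})=(\mu,\mu-u)\ \text{ on }[1-\gamma,1-a).
\]
Thus $I_{f^u}-O_{f^u}=u$ on $\R$.

\subsection{Step 3}
We show that some ramp $f^v$ on $(-a,a)$ satisfies $I_{f^v}-O_{f^v}=v$ almost everywhere. The argument is a continuous version of the cut criterion for flows \cite{Gale}.

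As $f$ ranges over the ramps on $(-a,a)$, the functions $I_f-O_f$ vanish outside $(-a,a)$ and have integral $\int rn(r)\,dr=\kappa$. The ramps form a convex weak-$*$ compact set. These functions therefore form a convex weakly compact subset of $L^2(-a,a)$, which is closed in $L^1(-a,a)$.

Suppose that $v$ is not among them. Then there is a bounded Borel function $q$ on $(-a,a)$ with $\int qv>\int q\,(I_f-O_f)$ for every ramp $f$. Since $\int v=\kappa$, we may add a constant and assume $q\ge0$. Extend $q$ by zero. Take $f(y,z)=1$ if $z\ge a$ or $q(y)>q(z)$, and $f(y,z)=0$ otherwise. This is a ramp because $w\le2a$. With $E_t=\{q>t\}$,
\[
\int q\,(I_f-O_f)=\iint n(r)\big(q(y)-q(y+r)\big)_+dy\,dr=\int_0^\infty\!\!\int_0^wn(r)\,|E_t\setminus(E_t-r)|\,dr\,dt .
\]
The Riesz rearrangement inequality \cite[Theorem 3.7]{LL} implies that, for nonincreasing $n\ge0$, an interval maximizes $\iint_{E\times E}n(|x-y|)\,dx\,dy$ among sets $E\subset\R$ of given finite measure. Together with \eqref{eq:n} and (iii), this gives
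\[
\int_0^wn(r)\,|E_t\setminus(E_t-r)|\,dr\ge\int_0^wn(r)\min(r,|E_t|)\,dr=\int_0^{|E_t|}u\dn\ge\int_{E_t}v .
\]
(When $|E_t|>w$, the last inequality holds because its left side is $\kappa$.) Integrating over $t$ contradicts the choice of $q$.

\subsection{Step 4}
Define
\[
f(y,z)=\sum_{k=0}^{K-1}f^u(y-k,z-k)-\sum_{k=1}^{K-1}f^v(y-k,z-k).
\]
The terms are ramps on the disjoint intervals $(\gamma,1-a)$, $(1-a,1+a)$, $(1+\gamma,2-a)$, \dots, $(K-1+\gamma,K-a)$, and their signs alternate in this order. If one ramp is positive at $(y,z)$, then all earlier ramps equal $1$ there. Hence $0\le f\le1$, and:
\begin{enumerate}
\item[(a)] $f(y,z)=0$ if $y\le\gamma$ or $z\le1-\gamma$, and $f(y,z)=1$ if $y\ge K-\gamma$;
\item[(b)] $f(y,z)=0$ if $(y,z)$ contains $k+a$ or $k+\gamma$ with $1\le k<K$;
\item[(c)] $f(y,z)=1$ if $(y,z)$ contains $k-a$ with $1\le k\le K$.
\end{enumerate}
Write $I=I_f$ and $O=O_f$. Then $0\le I\le\mu$, and $I(s)=I(K-1+s)=u(s)$ for $\gamma<s<1-\gamma$. Almost everywhere,
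\[
I(y)-O(y)=\Phi(y)\triangleq\sum_{k=0}^{K-1}u(y-k)-\sum_{k=1}^{K-1}v(y-k).
\]
Put
\[
D(y)=\sum_{k\ge1}b^k\Phi(y+k),\qquad g=(R-D)\one_{(\gamma,\infty)},\qquad h=g-I .
\]
Note that $N\ge R(1-\gamma)=S\mu>\mu$. We claim that
\begin{equation}\label{eq:h}
0\le h\le N-\mu,\qquad h=0\text{ on }(-\infty,1-\gamma),\qquad h=N-\mu\text{ on }(A,\infty).
\end{equation}

For $y\le\gamma$ we have $g=I=0$. On $(\gamma,1-\gamma)$ we have $R=Su$, $D=(S-1)u$ and $I=u$, so $h=0$. For $y\ge1-\gamma$ we have $R\ge S\mu$, $D\le(S-1)\mu$ and $I\le\mu$, so $h\ge0$. For $y>A$ we have $R=N$, $D=0$ and $I=\mu$.

For the upper bound, put $\bar\ell=\loss(A)-\ell\ge0$. For $y>\gamma$,
\begin{equation}\label{eq:upper}
N-\mu-h(y)=\big[\bar\ell(y)-\mu+I(y)\big]+\sum_{k\ge1}b^k(\bar\ell+\Phi)(y+k).
\end{equation}
For $\gamma\le s\le1-\gamma$, \eqref{eq:convex} and the convexity of $\loss$ give
\[
\mu-u(s)=\frac{R(1-\gamma)-R(s)}S\le\loss(K-\gamma)-\loss(K-1+s)\le\bar\ell(K-1+s).
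\]
So the bracket in \eqref{eq:upper} is nonnegative on $(K-1+\gamma,K-\gamma)$. Taking $s=\gamma$ shows that $\bar\ell\ge\mu$ on $[0,K-1+\gamma]$, so the bracket is nonnegative there too. For $y\ge K-\gamma$ it equals $\bar\ell(y)\ge0$. Finally, $\Phi\ge-\mu$, and $\Phi$ is negative only inside $[0,K-1+\gamma]$. Hence $\bar\ell+\Phi\ge0$, and \eqref{eq:h} follows.

\subsection{Step 5}
Let $\nu$ have an atom of mass $N-\mu$ at $d=1$, with $\psi_1=h/(N-\mu)$. Let it also have density $n(r)$ at $d=1-r$ for $0<r<w$, with $\psi_{1-r}(y)=f(y,y+r)$. This defines a test function of weight $N$, and almost everywhere
\[
F(y)=(h+I)(y)-b\,(h+O)(y+1)=g(y)-bg(y+1)+b\Phi(y+1).
\]
For $y<-\gamma$, the first expression vanishes by (a) and \eqref{eq:h}. For $y>\gamma$, the second equals $R(y)-bR(y+1)=\ell(y)-\lambda$, because $D(y)=bD(y+1)+b\Phi(y+1)$. For $|y|<\gamma$, it equals $D(y)-bR(y+1)$.

By the definitions of $u$ and $v$, and since $G$ is even, $D$ equals $G$ on $(-\gamma,-a)$, equals $G/2$ on $(-a,a)$, and vanishes on $(a,\gamma)$. So for almost every $|y|<\gamma$,
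\[
F(y)+F(-y)=G(y)-bR(1+y)-bR(1-y)=\ell(y)-\lambda .
\]
The identity $F(y)+F(-y)=\ell(y)-\lambda$ thus holds almost everywhere on $\R$. Lemma~\ref{lem:dual} gives $V^*(\delta)\ge\lambda-2bN\delta$.

\subsection{Step 6}
We show that, for $d=1-r$ with $0\le r<w$,
\begin{equation}\label{eq:tight}
\int\psi_d(y)\big(p(y-d)-e^\e p(y)\big)\,dy=\delta Z .
\end{equation}
On $y>A$ we have $\psi_d=1$, which contributes $\int_{A-1+r}^Ap=\delta Z-rb^{K-1}(1+c)$.

Now let $y<A$ with $\psi_d(y)>0$, and put $z=y+r$. Then $y>\gamma$ and $1-\gamma\le z<K+a$. For almost all such $y$ we have $p(y-d)=\tilde p(z-1)=e^\e\tilde p(z)$, so the integrand is $\psi_d(y)\,e^\e(\tilde p(z)-\tilde p(y))$. It vanishes unless $(y,z)$ contains a jump of $\tilde p$. By (b), the jump must be at $k-a$ for some $1\le k\le K$. By (c), and since $r<w\le2a$, each such jump contributes exactly $rcb^{k-1}$. These contributions sum to $rcS=rb^{K-1}(1+c)$, which proves \eqref{eq:tight}.

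Integrating \eqref{eq:tight} against $\nu$ gives $\int Fp=-bN\delta Z$. Since $\loss=\ell$ on $[-A,A]$ and $p$ is symmetric, the toothed staircase has cost $\lambda-2bN\delta$. It is therefore optimal, and this value equals \eqref{eq:value}.

For a truncated staircase $X$ with the same $\delta$, \eqref{eq:slack} and \eqref{eq:n} give $\E F(\pm X)\ge-b\delta(N-\kappa)$. Hence $U(\delta)\ge V^*(\delta)+2b\kappa\delta$. This proves Lemma~\ref{lem:cert}.

\subsection{Step 7}
By Lemma~\ref{lem:pure}, $\e<\ln4$ implies $w^*<2a^*$. Choose a compact interval $J'\subset(w^*-a^*,a^*)$ containing $J$ in its interior, and choose $\eta>0$ with $|\tau|\le a^*-\eta$ on $J'$. All limits below are as $K\to\infty$, uniformly in $\tau\in J'$.

For $A=K-\tau$, define $\lambda$ by
\begin{equation}\label{eq:lambda}
\int_0^1\min(R,bR)+c\int_0^{1/2}\min(G,0)=0 .
\end{equation}
The left side is continuous in $(\lambda,\tau)$ and decreases in $\lambda$ at rate at least $b/(1-b)$. So $\lambda$ exists, is unique, and is continuous in $\tau$. Since $c\to0$, Property~\ref{p2} gives $\lambda\to U(0)$, and $R\to R_\infty$ and $G\to G_\infty$ uniformly on $[0,1]$.

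For large $K$, the strictly increasing function $R$ has a unique zero $\gamma$ in $[0,1]$, and $\gamma\to\gamma^*$. The function $G$ is negative on $[0,a^*-\eta]$, convex on $[a^*-\eta,\gamma]$ by \eqref{eq:convex}, and positive on $[\gamma,1/2]$. It therefore has a unique zero $a$ in $[0,1/2]$, and $a\to a^*$. Both zeros are continuous in $\tau$. Now \eqref{eq:lambda} is the last equation of \eqref{eq:balance}, and (ii) holds. Condition (i) holds for large $K$, because $w\to w^*$ and $c\to0$.

To prove (iii), let $\phi(x)=2x-x^2$. The function $u\dn$ is convex on $[0,w]$, vanishes at $w$, and has integral $\kappa$. Compare it with the linear function having the same endpoint value and integral. Their difference is first nonnegative and then nonpositive, so
\[
\int_0^\sigma u\dn\ge\kappa\,\phi(\sigma/w)\qquad(0\le\sigma\le w).
\]
Next, $\kappa=\int v$ has a positive limit, and $v/\kappa$ converges uniformly to a symmetric probability density that is concave on $[-a^*,a^*]$ and vanishes at $\pm a^*$. The decreasing rearrangement of this density is concave on $[0,2a^*]$. The same comparison, with the signs reversed, gives
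\[
\int_0^\sigma v\dn\le\kappa\big[\phi(\sigma/(2a^*))+o(1)\,\sigma\big]\qquad(0\le\sigma\le w).
\]
The ratio $\theta=w/(2a^*)$ has a limit smaller than $1$, and $\phi(x)-\phi(\theta x)\ge(1-\theta)^2x$ on $[0,1]$. So (iii) holds for large $K$.

It remains to match the prescribed $\delta$. Let $\tilde Q$ be the two-sided tail of the normalized $\tilde p$. Since $\tilde Q(t+1)=b\tilde Q(t)$, the interval $[A-1,A]$ has probability $\delta$ after truncation exactly when $\tilde Q(A)=\beta$. By hypothesis, $\beta=Q_{\gamma^*}(K-\tau^*)$ with $\tau^*\in J$. We thus need
\[
\tilde Q(1-\tau)=Q_{\gamma^*}(1-\tau^*).
\]
The left side is continuous in $\tau\in J'$ and converges uniformly to the strictly increasing function $Q_{\gamma^*}(1-\tau)$. For large $K$, the intermediate value theorem gives a solution for every $\tau^*\in J$. Small $\delta$ forces $K$ to be large, so Lemma~\ref{lem:cert} proves part 1.

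For part 2, $\kappa$ is bounded away from zero, so $U(\delta)\ge V^*(\delta)+C\delta$. Theorem~\ref{thm:uni} applies for small $\delta$, because $\loss$ is unbounded and $U(0)<\infty$. This proves Theorem~\ref{thm:exact}.

\section{Proof of Theorem~\ref{thm:l1}}\label{app:l1}

We verify the hypotheses of Lemma~\ref{lem:cert}. The definitions give $1-a-\gamma=w$ and $1-2\gamma=(1-b)w>0$. The inequality $(1+b)B\le b$ is equivalent to $1+c\le e^\e$, so (i) holds. With the stated $\lambda$,
\begin{align*}
R(x)&=S(x-\gamma)-b^{K-1}(x-1+\tau)_+&&(0\le x\le1),\\
G(x)&=(1-B)(x-a)-B(\tau-x)_+&&(0\le x\le1/2).
\end{align*}
Hence $R(\gamma)=G(a)=0$, and (ii) holds.

The graph of $u$ is a triangle of base $w$ and height $(1-b)w$, so $u\dn(\sigma)=(1-b)(w-\sigma)$ on $[0,w]$. Since $S-1=(b-B)/(1-b)$,
\[
\int v=\frac{(1-B)a^2+B\tau^2}{2(S-1)}=\frac{(1-b)w^2}2=\int u .
\]
This gives the last equation of \eqref{eq:balance}.

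Finally, on $[0,2a]$ the function $v\dn(\sigma)=-G(\sigma/2)/(2(S-1))$ has Lipschitz constant at most $(1-b)/(4(b-B))\le1-b$. So $u\dn-v\dn$ is nonincreasing on $[0,w]$, and its integral over $[0,w]$ is nonnegative. Its integral over every $[0,\sigma]\subset[0,w]$ is then nonnegative as well, which is (iii).

\end{document}
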